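# Degree Bounds and Complexity for Equivalence of Bounded Probabilistic Programs with Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence of two probabilistic programs can be refuted by a polynomial whose expected value differs on their outputs. We ask how large its degree must be. We consider programs with bounded termination time, polynomial arithmetic and guards, `observe` and `score` statements, and uniform, integer-parameter beta or finite discrete samples. For programs with $J$ paths, $n$ continuous samples and degree $d$, we prove that degree $J^3(n+d)^{O(n)}$ suffices, whatever the real constants in the programs. The exponent is optimal up to a constant factor. It follows that equivalence reduces, in randomized polynomial time, to comparing the expected values of a single test function. When guards and observations are linear, constants are rational and the time bound is given in unary, we decide equivalence in $\mathsf{coRP}^{\mathsf{PP}}\subseteq\mathsf{PSPACE}$. The problem is $\mathsf{C_=P}$-hard already for coin flips.

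## 1 Introduction

*Equivalence of probabilistic programs.* A probabilistic program (PP) with a fixed input defines a distribution over its outputs. With conditioning, runs are first reweighted by `observe` and `score` statements, and the result is normalized. Two PPs are *equivalent* if their normalized output distributions coincide. This is the correctness condition for samplers and for program transformations.

*Refutation by polynomials.* Chatterjee, Goharshady, Novotný and Žikelić [8, 9] refute equivalence by synthesizing a polynomial $f$ over the outputs, together with martingales which prove that $f$ has different expected values in the two programs. The user supplies a degree $D$, and the method searches for certificates of degree at most $D$. Their proof rule is complete, but the completeness proof takes $f$ to be an indicator function and gives no information about $D$.

*How large must the degree be?* A failure at degree $D$ is inconclusive, even if all moments are computed exactly, because the programs might first differ at degree $D+1$. A bound on the degree of the first differing moment would turn a method for refuting equivalence into a method for deciding it.

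**Our contributions.** We prove such a bound for *bounded PPs*. These have bounded termination time, polynomial expressions, and uniform, integer-parameter beta or finite discrete samples. They lie in the class for which [9] gives a streamlined algorithm.

1. *Degree bound.* Two bounded PPs with $J$ paths, $n$ continuous samples and degree $d$ are equivalent if and only if their moments agree up to degree $J^3(n+d)^{O(n)}$ (Theorem 2). Guards and observations may be non-linear. The bound depends neither on the constants in the programs nor on the number of outputs.
2. *Lower bounds.* Degree $(n+d)^{\Omega(n)}$ can be necessary, even without branching. Programs of size $O(\ell)$ with two samples can require degree $2^\ell$ (Theorem 3).
3. *Deciding equivalence.* One random test function of polynomial size detects non-equivalence (Theorem 4). For linear guards and observations, rational constants and a unary time bound, equivalence is in $\mathsf{coRP}^{\mathsf{PP}}$ and is $\mathsf{C_=P}$-hard (Theorem 5). Scores and the assignments that do not feed guards may be arbitrary polynomials.
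4. *Complete polynomial certificates.* For loop-free bounded PPs with scores and probabilistic branching, but no guards or observations, every non-equivalence has a certificate of singly exponential degree in the proof rule of [9] (Theorem 6).

*Related work.* Equivalence is decidable for several discrete classes of programs [2, 25]. Generating functions give equivalence checks for discrete programs with loops and conditioning [10, 18, 23]. For continuous programs one can compare the densities computed by a symbolic engine such as PSI [14], but this is not a decision procedure.

Belkin and Sinha [6] show that finitely many moments identify a distribution within a moment-determinate family whose moments are polynomials in its parameters. Their argument uses Hilbert's basis theorem and gives no explicit bound. It also does not apply in the presence of guards, where moments can be transcendental functions of the parameters. Explicit bounds are known for linear images of polytopes [15].

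The closest earlier result is due to Batenkov and Binyamini [5]. They bound the index of the first non-zero moment $\int_0^1 p(u)^k w(u)\,du$ for univariate polynomials $p,w$. In our terms this is the case of one sample and no guards. We take from them the plan of studying the Cauchy transform through a differential equation. Bounding multiplicities by the Fuchs relation is also classical [7, 24]. In several variables, the plan needs singly exponential bounds on both the equation and its local exponents, valid for arbitrarily singular regions. These are Lemmas 1 and 2 below.

Differential and difference equations for integrals over semialgebraic sets can be computed [20, 27]. For linear guards, decidability alone could be derived from such algorithms. We are not aware of an earlier explicit degree bound or a polynomial-space procedure for our class.

## 2 Preliminaries

*Syntax.* We use the imperative language of [9], with assignments, branching, loops, sampling, $\texttt{observe}(\phi)$ and $\texttt{score}(e)$. The input is fixed. A PP is *bounded* if:

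- all expressions are polynomials with real coefficients, written using $+,-,\cdot$, and all predicates are Boolean combinations of polynomial inequalities;
- every sample is drawn from a fixed finite discrete distribution, a uniform distribution on a fixed interval, or $\mathrm{Beta}(a,b)$ for fixed positive integers $a,b$;
- every run terminates within a given number $T$ of steps.

The *size* $s$ of a pair of bounded PPs is the length of their text plus $T$. In complexity statements, constants are rational and are written in binary.

*Semantics.* The weight $W$ of a run is the product of its scores, or $0$ if it violates an observation. Scores are assumed to be non-negative, and $Z=\mathbb E[W]$ is assumed to be positive. If $\mathbf x\in\mathbb R^m$ denotes the output, the *normalized output distribution* $\mu$ is given by $\mathbb E_\mu[f]=\mathbb E[W f(\mathbf x)]/Z$.

*Paths and format.* A *path* records the outcome of every discrete sample and the sign of every polynomial that is tested. Write each continuous sample as an affine function of a fresh variable $u_i\in[0,1]$. Move all densities and discrete probabilities into the weight. Symbolic execution then gives

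$$\mathbb E[Wf(\mathbf x)]=\sum_{\pi}\int_{R_\pi} w_\pi(\mathbf u)\,f(\mathbf p_\pi(\mathbf u))\,d\mathbf u. \tag{1}$$

Here $R_\pi\subseteq[0,1]^n$ is defined by the sign conditions of the path $\pi$. The polynomial $w_\pi$ is non-negative almost everywhere on $R_\pi$, and $\mathbf p_\pi$ is a polynomial map.

The program has *format* $(J,n,d)$, where $n,d\ge1$, if it has at most $J$ paths, each path draws at most $n$ continuous samples, and on each path the degrees of $w_\pi$, of $\mathbf p_\pi$ and of the tested polynomials sum to at most $d$. Programs of size $s$ have $n\le \mathrm{poly}(s)$ and $J,d\le 2^{\mathrm{poly}(s)}$.

**Example 1 (Running example).** The following listing defines two bounded PPs of size $O(\ell)$, one for each choice of sign.

```
x := Uniform(-1,1);  y := Uniform(-1,1)
observe(x*x + y*y <= 1)
(a,b) := (x,y)
repeat ℓ times:
    (a,b) := (a*a - b*b, 2*a*b)
score(1 ± a)
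return (x,y)
```

## 3 The Refutation Degree Problem

Let $P^1,P^2$ be bounded PPs with the same number of outputs, and let $\mu^1,\mu^2$ be their normalized output distributions. Their *refutation degree* is the least degree of a polynomial $f$ with $\mathbb E_{\mu^1}[f]\ne\mathbb E_{\mu^2}[f]$. Both distributions have compact support. By the Weierstrass theorem, the refutation degree is therefore finite exactly when the programs are not equivalent.

**Problem.** Bound the refutation degree of non-equivalent bounded PPs in terms of their format alone, and use the bound to decide equivalence.

## 4 Bounds on the Refutation Degree

We first prove a theorem about volumes of slices of semialgebraic sets. We then apply it to programs and give lower bounds.

### 4.1 Moments of Slice Volumes

Let $n\ge1$ and $\Delta\ge2$. For $j=1,\dots,J$, let $Q_j\in\mathbb R[u_1,\dots,u_n,y]$ be a non-zero polynomial of degree at most $\Delta$. Let $E_j\subseteq\mathbb R^{n+1}$ be a bounded union of connected components of $\{Q_j\neq0\}$, and let $a_j\in\mathbb R$. Define

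$$G(y)=\sum_{j=1}^J a_j\,\mathrm{vol}_n\{\mathbf u:(\mathbf u,y)\in E_j\}.$$

The function $G$ is bounded and has compact support.

**Theorem 1 (First non-zero moment).** *There is an absolute constant $c_0$ such that, unless $G=0$ almost everywhere, $\int y^kG(y)\,dy\ne0$ for some integer $0\le k<J^3\Delta^{c_0n}$.*

The first ingredient is a small differential equation for $G$.

**Lemma 1 (Proof in Appendix A).** *Let $N=(n+2)J(\Delta+1)^{n+1}$. There is a non-zero operator $L=\sum_{a+b\le N}\lambda_{ab}\,y^a\partial_y^b$ with real coefficients such that $LG=0$ on $\mathbb R$ in the sense of distributions.*

A small equation is not enough. The $k$-th Legendre polynomial, restricted to $[-1,1]$, satisfies an equation of order two with quadratic coefficients, yet its first $k$ moments vanish. What reveals the size of $k$ is the growth of its analytic continuation. Our second ingredient bounds this growth for $G$.

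*Periods.* Fix $Q=Q_j$ and put $X_y=\{\mathbf u\in\mathbb C^n:Q(\mathbf u,y)=0\}$. Suppose $X_y\ne\mathbb C^n$. Every class in $H_n(\mathbb C^n,X_y)$ is represented by a semialgebraic chain $\gamma$ with boundary in $X_y$. By Stokes' theorem for such chains [16], the integral $\int_\gamma du_1\wedge\dots\wedge du_n$ depends only on the class.

We use two classical facts. There is a finite set $\Sigma_0\subset\mathbb C$ such that the following hold.

- **(F1)** Over $\mathbb C\setminus\Sigma_0$ we have $X_y\neq\mathbb C^n$, and the pairs $(\mathbb C^n,X_y)$ form a topologically locally trivial family [29]. Hence classes can be transported along paths, and a continuous family of relative cycles represents a transported class.
- **(F2)** The integral of a transported class is a multivalued holomorphic function on $\mathbb C\setminus\Sigma_0$. Near any $\sigma\in\mathbb C$, each branch is a finite sum of terms $(y-\sigma)^\alpha\log^i(y-\sigma)\,h(y)$ with $\alpha\in\mathbb C$, $i\in\mathbb N$ and $h$ holomorphic at $\sigma$. The same holds at infinity in the variable $1/y$.

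Fact (F2) is the regularity theorem for relative periods [1, 12, 21, 26]. Resolution of singularities reduces it to the case of a boundary with normal crossings. We will not need a bound on $|\Sigma_0|$.

We take one set $\Sigma_0$ for all $j$. A *period* is a complex linear combination of the functions in (F2), over all $j$. We record two consequences.

- **(F3)** If a branch of a period is $O(|y-\sigma|^{-b})$ along one ray ending at $\sigma$, then for every $\varepsilon>0$ it is $O(|y-\sigma|^{-b-\varepsilon})$ in every sector of bounded angle. The same holds at infinity.

To see this, expand the branch in distinct monomials $(y-\sigma)^\alpha\log^i(y-\sigma)$. Keep those with least $\operatorname{Re}\alpha$ and, among them, greatest $i$. At distance $\tau$ along the ray, their leading contribution is $\tau^{\operatorname{Re}\alpha}\log^i\tau$ times a non-zero trigonometric sum in $\log\tau$. Such a sum does not tend to zero, so $\operatorname{Re}\alpha\ge-b$.

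- **(F4)** After adding finitely many points to $\Sigma_0$, the function $G$ is a branch of a period on each interval of $\mathbb R\setminus\Sigma_0$.

Indeed, by Hardt's triviality theorem [3], the slices of the pair $(\overline{E_j},\overline{E_j}\cap\{Q_j=0\})$ form a semialgebraically trivial family over each such interval. Triangulate one slice and orient its $n$-simplices by $\mathbb R^n$. The trivialization then gives a continuous family of relative cycles whose integrals are the slice volumes.

**Lemma 2 (Growth of periods, proof in Appendix B).** *There is a number $B$ with $1\le B\le\Delta^{O(n)}$, depending only on $n$ and $\Delta$, with the following property. In every sector of bounded angle, every branch of every period is $O(|y-\sigma|^{-B})$ as $y\to\sigma\in\mathbb C$, and is $O(|y|^B)$ as $y\to\infty$.*

The implied constants may depend on the period. Only the exponent is uniform.

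*Proof of Theorem 1.* Let $k$ be least with $\int y^kG\neq0$. It exists by the Weierstrass theorem. The Cauchy transform

$$S(z)=\int\frac{G(y)}{z-y}\,dy$$

is holomorphic off the support of $G$, and $S(z)=O(|z|^{-k-1})$ at infinity.

*Step 1: a space of small dimension.* The Cauchy transform $\mathcal C$ of compactly supported distributions commutes with differentiation. Also, $z^a\mathcal C(g)-\mathcal C(y^ag)$ is a polynomial of degree less than $a$. By Lemma 1, $LS$ is thus a polynomial of degree less than $N$, so $\partial^NLS=0$.

This equation has order at most $2N$. Its leading coefficient has a set $\Sigma$ of at most $N$ roots, which we add to $\Sigma_0$. Fix a base point in the upper half-plane, outside $\Sigma_0$. Let $V$ be the span of all analytic continuations of $S$ along loops in $\mathbb C\setminus\Sigma$. Then $V$ is invariant under monodromy, and $r=\dim V\le2N$.

*Step 2: growth of the elements of $V$.* Every path can be perturbed to avoid $\Sigma_0$ and to cross the real axis finitely often. Across each interval of $\mathbb R\setminus\Sigma_0$, the function $S$ jumps by $\pm2\pi iG$, which is a period by (F4). Hence, off the real axis, every branch of every element of $V$ is a constant multiple of $S$ plus a period.

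We claim that $S(z)=O(|z-\sigma|^{-1})$ as $z\to\sigma$ within either half-plane. This is clear unless $\sigma$ is real. Let $\sigma$ be real and let $z$ lie in the upper half-plane. For a small $\delta$, replace each of $[\sigma-\delta,\sigma]$ and $[\sigma,\sigma+\delta]$ in the integral by the other two sides of a triangle in the lower half-plane. Since $G$ is bounded, (F3) shows that its continuations are $O(|y-\sigma|^{-1/2})$. The deformation is therefore valid, and the continuations are integrable on the new contour. For $z$ near $\sigma$, the distance from $z$ to this contour is at least a constant times $|z-\sigma|$, which proves the claim. The lower half-plane is symmetric.

Together with Lemma 2, this shows that every branch of every element of $V$ is $O(|z-\sigma|^{-B})$ at each $\sigma\in\Sigma$ and $O(|z|^B)$ at infinity, in sectors of bounded angle.

*Step 3: the Wronskian.* Choose a basis of $V$ whose first element is $S$, and let $\Omega\not\equiv0$ be its Wronskian. Monodromy multiplies $\Omega$ by constants, so $\Omega'/\Omega$ is single-valued.

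Cauchy's estimates give $\Omega=O(|z-\sigma|^{-r(B+r)})$ at each $\sigma\in\Sigma$. Near $\sigma$, the function $\Omega$ is therefore a complex power of $z-\sigma$ times a meromorphic function. The same holds at infinity. Hence $\Omega'/\Omega$ is a rational function which has only simple poles and vanishes at infinity.

Let $\rho$ be the sum of its residues in $\mathbb C$, so that $\Omega\sim Cz^\rho$ at infinity with $C\neq0$. Residues outside $\Sigma$ are positive integers. Residues in $\Sigma$ have real part at least $-r(B+r)$. Thus

$$\operatorname{Re}\rho\ge-Nr(B+r).$$

Now continue the basis to infinity within the upper half-plane. The first column of the Wronskian is $O(|z|^{-k-1})$, and all other entries are $O(|z|^B)$. Thus

$$\operatorname{Re}\rho\le rB-k-1.$$

The two inequalities give $k+1\le(N+1)\,r(B+r)\le 2N(N+1)(B+2N)\le J^3\Delta^{O(n)}$. ∎

### 4.2 Upper Bound for Programs with Conditioning

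**Theorem 2 (Degree bound).** *There is an absolute constant $c$ such that two bounded PPs of format $(J,n,d)$ are equivalent if and only if their normalized output distributions have the same moments of total degree at most*

$$D=J^3(n+d)^{cn}.$$

*In particular, $D=2^{\mathrm{poly}(s)}$ suffices for programs of size $s$.*

*Proof.* Suppose that $\mu^1\ne\mu^2$. By the Cramér–Wold theorem, the laws of $\boldsymbol\xi\cdot\mathbf x$ under $\mu^1$ and $\mu^2$ differ for some $\boldsymbol\xi\in\mathbb R^m$. Choose $Y$ larger than every $|\boldsymbol\xi\cdot\mathbf p_\pi|$ on $[0,1]^n$. For each path $\pi$ of $P^i$, define

$$E_\pi=\{(\mathbf u,v,y):\ \mathbf u\in R_\pi,\ \ 0<v<w_\pi(\mathbf u),\ \ \boldsymbol\xi\cdot\mathbf p_\pi(\mathbf u)<y<Y\},$$

and give it the coefficient $(-1)^{i+1}/Z_i$, where $Z_i$ is the normalizing constant of $P^i$.

Let $Q_\pi$ be the product of the non-zero polynomials in the description of $E_\pi$, including those which define the cube. Its degree is at most $d+2n+4$. Each factor has constant sign on each component of $\{Q_\pi\ne0\}$. So, up to a null set, $E_\pi$ is a bounded union of such components.

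By (1), the function $G$ of these at most $2J$ sets satisfies

$$G(y)=\mu^1[\boldsymbol\xi\cdot\mathbf x<y]-\mu^2[\boldsymbol\xi\cdot\mathbf x<y]$$

almost everywhere. The right-hand side is left-continuous and not identically zero. Theorem 1, in dimension $n+1$, gives $k<8J^3(d+2n+4)^{c_0(n+1)}$ with $\int y^kG\ne0$. Integration by parts yields

$$\mathbb E_{\mu^1}[(\boldsymbol\xi\cdot\mathbf x)^{k+1}]-\mathbb E_{\mu^2}[(\boldsymbol\xi\cdot\mathbf x)^{k+1}]=-(k+1)\int y^kG(y)\,dy\ne0.$$

We have $k+1\le D$ for a suitable integer $c$. The converse is immediate. ∎

The normalizing constants may be transcendental. This does not affect the proof, because Theorem 1 allows arbitrary real coefficients.

### 4.3 Lower Bounds

**Theorem 3 (Lower bounds).**

1. *Let $d_1,\dots,d_n\ge2$ be pairwise coprime. There are two non-equivalent bounded PPs of format $(1,n,2\sum_i d_i)$, with rational constants and without branching or observations, whose refutation degree is at least $d_1\cdots d_n-1$.*
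2. *The programs of Example 1 have refutation degree $2^\ell$.*

*Proof.* (1) Let $p(\mathbf u)=\sum_iu_i^{d_i}$ and $K=d_1\cdots d_n$. For each $\alpha\in\prod_i\{0,\dots,d_i-1\}$, let $\nu_\alpha$ be the image under $p$ of the measure $\mathbf u^\alpha d\mathbf u$ on $[0,1]^n$. Rescaling $u_i$ by $y^{1/d_i}$ shows that

$$\nu_\alpha([0,y])=C_\alpha\, y^{\sum_i(\alpha_i+1)/d_i}\qquad(0\le y\le1),$$

with $C_\alpha>0$. The $K$ exponents are distinct because the $d_i$ are pairwise coprime. Hence the measures $\nu_\alpha$ are linearly independent.

Their moments are rational. So some non-zero rational combination $\sum_\alpha w_\alpha\nu_\alpha$ has vanishing moments of orders $0,\dots,K-2$. Scale $w=\sum_\alpha w_\alpha\mathbf u^\alpha$ so that $|w|\le1$ on the cube. The two programs sample $\mathbf u$ uniformly, execute $\texttt{score}(1\pm w(\mathbf u))$ and return $p(\mathbf u)$. Both have $Z=1$, and their output distributions differ by $2\sum_\alpha w_\alpha\nu_\alpha\neq0$.

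(2) In polar coordinates $(t,\theta)$ for $(x,y)$, the final value of `a` is $t^K\cos K\theta$ with $K=2^\ell$. On the unit disc, this function is orthogonal to every polynomial of degree less than $K$. It is itself a polynomial of degree $K$, and it distinguishes the two programs. ∎

In part (1), take the $n$ smallest primes above some $e\ge\max(n,2)$. The format then has $d=O(e^2\log e)$, and the refutation degree is at least $e^n=(n+d)^{\Omega(n)}$. So the exponent in Theorem 2 is optimal up to a constant factor.

## 5 Automated Equivalence Checking

*A single test function.* Theorem 2 involves exponentially many moments. They can all be tested at once.

**Theorem 4 (One expectation suffices).** *Let $P^1,P^2$ be non-equivalent bounded PPs, and let the integer $D$ be at least the bound of Theorem 2. Choose $\boldsymbol\xi$ uniformly from $\{1,\dots,4D\}^m$ and put*

$$f_{\boldsymbol\xi}(\mathbf x)=(1+\boldsymbol\xi\cdot\mathbf x)^D.$$

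*Then $\mathbb E_{\mu^1}[f_{\boldsymbol\xi}]\ne\mathbb E_{\mu^2}[f_{\boldsymbol\xi}]$ with probability at least $3/4$. For $D=2^{\mathrm{poly}(s)}$, a straight-line program for $f_{\boldsymbol\xi}$ can be constructed in polynomial time.*

*Proof.* The difference of the two expectations is a polynomial in $\boldsymbol\xi$ of degree at most $D$. Its coefficients are positive multiples of the moment differences of degree at most $D$, so it is non-zero by Theorem 2. The Schwartz–Zippel lemma gives the probability bound. Repeated squaring gives the straight-line program. ∎

*Programs with linear guards.* A bounded PP has *linear guards* if some of its variables are designated as *linear*, and:

- a linear variable is only assigned samples or affine expressions in linear variables;
- every guard and every observation compares affine expressions in linear variables.

Scores, and assignments to the other variables, are arbitrary polynomials. The running example of [9] has linear guards.

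**Theorem 5 (Complexity, proof in Appendix C).** *Consider pairs of bounded PPs with linear guards and rational constants, with the time bound given in unary. The assumptions of Section 2 are taken as a promise.*

1. *Equivalence is in $\mathsf{coRP}^{\mathsf{PP}}$, and hence in $\mathsf{PSPACE}$.*
2. *Equivalence is $\mathsf{C_=P}$-hard.*
3. *If two such programs of size $s$ are not equivalent, the Kantorovich distance between their output distributions, for the Euclidean metric, is at least $2^{-2^{\mathrm{poly}(s)}}$.*

Part (2) is a standard observation and needs only coin flips. Part (1) shows that a counting oracle and randomization still suffice after adding continuous samples, non-linear arithmetic and conditioning.

*Polynomial certificates.* The proof rule of [9, Theorem 2] first applies *weighted restarting*. This stores the weight in a variable $W\le M$. At the end of a run, the transformed program terminates with probability $W/M$ and otherwise restarts.

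A *certificate* consists of a function $f$ over the outputs and of state functions $U_f$ and $L_f$ for the two transformed programs. Both state functions vanish on termination. The value $U_f+f$ does not increase in expectation, the value $L_f+f$ does not decrease in expectation, and initially $U_f+f<L_f+f$. The rule also has a side condition for optional stopping. Its variant (C2) asks that both values stay bounded along runs.

Call a bounded PP *test-free* if it has no loops or observations, and branches only through $\texttt{if prob}(p)$ with constant $p$. We treat each probabilistic branching, including the restart, as a single transition.

**Theorem 6 (Completeness at bounded degree, proof in Appendix D).** *Two test-free bounded PPs of size $s$ are non-equivalent if and only if they have a polynomial certificate that satisfies (C2) and has degree at most $2^{\mathrm{poly}(s)}$. The certificate can be chosen so that its expectation conditions hold as polynomial identities.*

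*Limitations.* Our results do not cover unbounded loops or samples with unbounded support, such as normal samples. In the presence of guards we bound the degree of $f$, but not that of $U_f$ and $L_f$.

For non-linear guards, Theorems 2 and 4 hold but do not give a decision procedure. Two semialgebraic subsets of the cube have equal volume exactly when the programs that test a uniform point for membership in them are equivalent. Deciding such equalities is a problem of Kontsevich and Zagier [19], which to our knowledge remains open.

## 6 Conclusion

We showed that singly exponentially many moments determine whether two bounded PPs with conditioning are equivalent, and that exponentially many can be necessary. The bound reduces equivalence to one comparison of expected values. For linear guards, rational constants and a unary time bound, it yields a decision procedure in $\mathsf{coRP}^{\mathsf{PP}}$. It would be interesting to prove a singly exponential bound for normal samples, and to close the gap between $\mathsf{C_=P}$ and $\mathsf{coRP}^{\mathsf{PP}}$.

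## References

1. Andronikof, E.: Intégrales de Nilsson et faisceaux constructibles. Bull. Soc. Math. France 120 (1992)
2. Barthe, G., Jacomme, C., Kremer, S.: Universal equivalence and majority of probabilistic programs over finite fields. LICS (2020)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Basu, S., Vorobjov, N.: On the number of homotopy types of fibres of a definable map. J. London Math. Soc. 76 (2007)
5. Batenkov, D., Binyamini, G.: Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation. J. Differential Equations 259 (2015)
6. Belkin, M., Sinha, K.: Polynomial learning of distribution families. FOCS (2010)
7. Bertrand, D., Beukers, F.: Équations différentielles linéaires et majorations de multiplicités. Ann. Sci. École Norm. Sup. 18 (1985)
8. Chatterjee, K., Goharshady, E.K., Novotný, P., Žikelić, Đ.: Equivalence and similarity refutation for probabilistic programs. PLDI (2024)
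9. Chatterjee, K., Goharshady, E.K., Novotný, P., Žikelić, Đ.: Refuting equivalence in probabilistic programs with conditioning. arXiv:2501.06579 (2025)
10. Chen, M., Katoen, J.-P., Klinkenberg, L., Winkler, T.: Does a program yield the right distribution? CAV (2022)
11. Coste, M.: An Introduction to O-minimal Geometry. Pisa (2000)
12. Deligne, P.: Équations différentielles à points singuliers réguliers. Lecture Notes in Mathematics 163. Springer (1970)
13. Fournier, H., Malod, G., Mengel, S.: Monomials in arithmetic circuits: complete problems in the counting hierarchy. Comput. Complexity 24 (2015)
14. Gehr, T., Misailovic, S., Vechev, M.: PSI: exact symbolic inference for probabilistic programs. CAV (2016)
15. Gravin, N., Lasserre, J., Pasechnik, D., Robins, S.: The inverse moment problem for convex polytopes. Discrete Comput. Geom. 48 (2012)
16. Hardt, R., Lambrechts, P., Turchin, V., Volić, I.: Real homotopy theory of semi-algebraic sets. Algebr. Geom. Topol. 11 (2011)
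17. Kayal, N., Saha, C.: On the sum of square roots of polynomials and related problems. ACM Trans. Comput. Theory 4 (2012)
18. Klinkenberg, L., Blumenthal, C., Chen, M., Haase, D., Katoen, J.-P.: Exact Bayesian inference for loopy probabilistic programs using generating functions. OOPSLA (2024)
19. Kontsevich, M., Zagier, D.: Periods. In: Mathematics Unlimited – 2001 and Beyond. Springer (2001)
20. Lairez, P., Mezzarobba, M., Safey El Din, M.: Computing the volume of compact semi-algebraic sets. ISSAC (2019)
21. Leray, J.: Un complément au théorème de N. Nilsson sur les intégrales de formes différentielles à support singulier algébrique. Bull. Soc. Math. France 95 (1967)
22. Lipshitz, L.: The diagonal of a D-finite power series is D-finite. J. Algebra 113 (1988)
23. Ma, B., Yang, M., Chen, M., Feng, S., Zhou, L., Yin, J.: Probabilistic loop kernels: exact inference and equivalence. arXiv:2612.01773 (2026)
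24. Mardešić, P.: An explicit bound for the multiplicity of zeros of generic Abelian integrals. Nonlinearity 4 (1991)
25. Murawski, A., Ouaknine, J.: On probabilistic program equivalence and refinement. CONCUR (2005)
26. Nilsson, N.: Some growth and ramification properties of certain integrals on algebraic manifolds. Ark. Mat. 5 (1965)
27. Oaku, T.: Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. J. Symbolic Comput. 50 (2013)
28. Stanley, R.P.: Decompositions of rational convex polytopes. Ann. Discrete Math. 6 (1980)
29. Verdier, J.-L.: Stratifications de Whitney et théorème de Bertini–Sard. Invent. Math. 36 (1976)
30. Wegschaider, K.: Computer generated proofs of binomial multi-sum identities. Diploma thesis, RISC Linz (1997)

# Technical Appendix

## A Proof of Lemma 1

We count dimensions as Lipshitz does [22], and extract a non-zero operator by a device of Wegschaider [30].

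Let $t$ be a parameter. Consider the $\binom{N+n+2}{n+2}$ operators $y^a\partial_y^b\partial_{\mathbf u}^\alpha$ with $a+b+|\alpha|\le N$. On $\{Q_j\ne0\}$, each of them maps $|Q_j|^t$ to $F\cdot Q_j^{-N}|Q_j|^t$, where $F\in\mathbb R[t][\mathbf u,y]$ has degree at most $N(\Delta+1)$ in $(\mathbf u,y)$. Over the field $\mathbb R(t)$, the $J$-tuples of such polynomials lie in a space of dimension

$$J\binom{N(\Delta+1)+n+1}{n+1}\le J(\Delta+1)^{n+1}\binom{N+n+1}{n+1}<\frac{N+n+2}{n+2}\binom{N+n+1}{n+1}=\binom{N+n+2}{n+2}.$$

So a non-trivial combination of the operators annihilates every $|Q_j|^t$. Clear denominators and write it as $\sum_\alpha L_\alpha\partial_{\mathbf u}^\alpha$. Each $L_\alpha$ is a combination of the operators $y^a\partial_y^b$ with coefficients in $\mathbb R[t]$.

For real $t>N$, the function $g_t=\sum_ja_j\mathbb I_{E_j}|Q_j|^t$ has compact support. It is of class $C^N$, because $Q_j$ vanishes on the boundary of $E_j$. Hence $\sum_\alpha L_\alpha\partial_{\mathbf u}^\alpha g_t=0$ everywhere.

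Choose $\beta$ of least total degree with $L_\beta\ne0$. Multiply the equation by $\mathbf u^\beta$ and integrate over $\mathbf u$. Every other $\alpha$ that occurs has $\alpha_i>\beta_i$ for some $i$, so its term vanishes after integration by parts. Therefore

$$L_\beta G_t=0,\qquad\text{where } G_t(y)=\int g_t(\mathbf u,y)\,d\mathbf u.$$

Paired with a test function, the left-hand side is holomorphic in $t$ on $\operatorname{Re}t>0$. The identity thus holds for all $t>0$ in the sense of distributions.

Divide $L_\beta$ by the largest power of $t$ that divides all its coefficients, and let $L\neq0$ be the value of the result at $t=0$. By dominated convergence, $G_t\to G$ in $L^1$ as $t\downarrow0$. Hence $LG=0$. ∎

## B Proof of Lemma 2

It suffices to treat one polynomial $Q=Q_j$ and one transported class. Let $y(\tau)=\sigma+i\tau$, or $y(\tau)=i/\tau$ for the point at infinity. For small $\tau>0$ this ray avoids $\Sigma_0$. By (F3), it is enough to bound the period along the ray.

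Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Put $q(\mathbf u,\tau)=|Q(\mathbf u,y(\tau))|^2$, multiplied by $\tau^{2\Delta}$ in the case of infinity. This is a real polynomial of degree at most $4\Delta$, and its zero set for fixed $\tau$ is $X_{y(\tau)}$.

We show that all the homology is carried by a ball of controlled radius. Steps 1 and 2 adapt an argument of Basu and Vorobjov [4].

*Step 1: critical radii.* Let $C_\tau$ be the set of critical values $(\varepsilon,\rho)$, with $\varepsilon,\rho>0$, of the map $\mathbf u\mapsto(q(\mathbf u,\tau),|\mathbf u|^2)$. By Sard's theorem, this semialgebraic set has dimension at most one. Its frontier is therefore finite. Hence the set

$$\Lambda=\{(\tau,\rho):\ \tau>0,\ (0,\rho)\in\overline{C_\tau}\}$$

has finite fibres over $\tau$, and so has empty interior. For $\tau>0$ it is defined by the formula

$$\forall\eta>0\ \exists\mathbf u:\quad 0<q<\eta,\quad |\mathbf u|^2>0,\quad \big||\mathbf u|^2-\rho\big|<\eta,\quad |\nabla_{\mathbf u} q|^2|\mathbf u|^2=(\nabla_{\mathbf u} q\cdot\mathbf u)^2.$$

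We use effective quantifier elimination [3, Theorem 14.16]. It states that a formula with two quantifier blocks of sizes $k_1,k_2$ and real polynomials of degree at most $\delta$ is equivalent to a quantifier-free formula whose polynomials have degree at most $\delta^{O(k_1k_2)}$. Here $k_1=1$, $k_2=2n$ and $\delta=O(\Delta)$. So $\Lambda$ is described by polynomials in $(\tau,\rho)$ of degree at most some $b=\Delta^{O(n)}$.

Since $\Lambda$ has empty interior, each of its points is a zero of one of the non-zero polynomials in this description. The leading coefficient in $\rho$ of such a polynomial has absolute value at least a constant times $\tau^b$ for small $\tau$. Cauchy's root bound gives $\rho=O(\tau^{-b})$ on $\Lambda$. Hence, for all small $\tau$,

$$(\tau,\rho)\in\Lambda\ \Longrightarrow\ \rho<\rho_1(\tau):=\tau^{-b-1}.$$

*Step 2: all homology lies in a ball.* Fix a small $\tau$. Write $X=X_{y(\tau)}$, $\rho_1=\rho_1(\tau)$ and $K_\rho=\{|\mathbf u|^2\le\rho\}$. Take any $\rho_2>\rho_1$.

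The compact segment $\{0\}\times[\rho_1,\rho_2]$ is disjoint from $\overline{C_\tau}$. So, for all small $\varepsilon>0$, the vectors $\nabla_{\mathbf u} q$ and $\mathbf u$ are linearly independent on $\{q=\varepsilon,\ \rho_1\le|\mathbf u|^2\le\rho_2\}$.

A partition of unity then gives a smooth vector field near $\{q\le\varepsilon,\ \rho_1\le|\mathbf u|^2\le\rho_2\}$ that is tangent to $\{q=\varepsilon\}$ and decreases $|\mathbf u|^2$ at unit speed. Its flow is a deformation retraction of $\{q\le\varepsilon\}\cap K_{\rho_2}$ onto $\{q\le\varepsilon\}\cap K_{\rho_1}$.

Continuous semialgebraic functions on compact sets can be triangulated [11]. Hence, for small $\varepsilon$ and $i=1,2$, the set $\{q\le\varepsilon\}\cap K_{\rho_i}$ deformation retracts onto $X\cap K_{\rho_i}$. It follows that the inclusion $X\cap K_{\rho_1}\subseteq X\cap K_{\rho_2}$ is a homotopy equivalence.

Letting $\rho_2\to\infty$, the inclusion $X\cap K_{\rho_1}\subseteq X$ induces isomorphisms in homology. Since $K_{\rho_1}$ and $\mathbb C^n$ are contractible, inclusion also induces an isomorphism

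$$H_n(K_{\rho_1},X\cap K_{\rho_1})\cong H_n(\mathbb C^n,X).$$

*Step 3: bounding the integral.* By Hardt's theorem, the pairs $(K_{\rho_1(\tau)},\,X_{y(\tau)}\cap K_{\rho_1(\tau)})$ form a semialgebraically trivial family over some interval $(0,\tau_0]$. By Step 2, our class at $\tau_0$ is represented by a semialgebraic relative cycle in the ball. Move this cycle with the trivialization. By (F1), the resulting cycles represent the transported class. They are a fixed linear combination of singular simplices $\phi_\tau$ with values in $K_{\rho_1(\tau)}$, each jointly semialgebraic in $\tau$ and its argument.

The form $du_1\wedge\dots\wedge du_n$ is a combination of $2^n$ real forms $dv_1\wedge\dots\wedge dv_n$, where each $v_i$ is $\operatorname{Re}u_i$ or $\operatorname{Im}u_i$. By the area formula,

$$\Big|\int_{\phi_\tau}dv_1\wedge\dots\wedge dv_n\Big|\le\int_{\mathbb R^n}\#(\mathbf v\circ\phi_\tau)^{-1}(\mathbf a)\,d\mathbf a.$$

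For each $\tau$, almost all of these fibres are finite. The finite fibres of a semialgebraic family have bounded cardinality, so the integrand is bounded almost everywhere, independently of $\tau$. It vanishes when $|\mathbf a|^2>\rho_1(\tau)$.

The period is therefore $O(\tau^{-n(b+1)/2})$ along the ray. By (F3), the lemma holds with $B=n(b+1)$. ∎

## C Proof of Theorem 5

Choose $D=2^{\mathrm{poly}(s)}$ and $f=f_{\boldsymbol\xi}$ as in Theorem 4. Let $I_i=\mathbb E[Wf(\mathbf x)]$ in $P^i$, and put

$$I=Z_2I_1-Z_1I_2.$$

If the programs are equivalent, then $I=0$. Otherwise $I\ne0$ with probability at least $3/4$. We test whether $I=0$ modulo a random prime, adapting a technique for extracting coefficients from arithmetic circuits [13, 17].

*Step 1: reduction to the cube.* A path is described by polynomially many bits. Given a path $\pi$, we can compute in polynomial time the linear constraints defining $R_\pi$, and arithmetic circuits for $w_\pi$ and $\mathbf p_\pi$. Regions that are not full-dimensional contribute nothing to (1), and linear programming detects them.

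Triangulate the closure of each remaining region by pulling its vertices in lexicographic order [28]. Points $\mathbf v_0<\dots<\mathbf v_n$ of the polytope form a simplex of this triangulation exactly when, for every $i$, the smallest face containing $\mathbf v_i,\dots,\mathbf v_n$ has dimension $n-i$ and has $\mathbf v_i$ as its least point. Vertices have polynomial bit length, and this condition can be checked in polynomial time.

The map

$$\mathbf u\mapsto\mathbf v_0+\sum_{i=1}^nu_1\cdots u_i\,(\mathbf v_i-\mathbf v_{i-1})$$

sends the open unit cube bijectively onto the interior of the simplex. The absolute value of its Jacobian is a rational constant times $u_1^{n-1}u_2^{n-2}\cdots u_{n-1}$. Hence each of $Z_1,Z_2,I_1,I_2$ has the form

$$\sum_{\omega\in\{0,1\}^{\mathrm{poly}(s)}}\int_{[0,1]^n}C_\omega(\mathbf u)\,d\mathbf u. \tag{2}$$

Here $C_\omega$ is a division-free circuit with rational constants, computable from $\omega$ in polynomial time. We put $C_\omega=0$ unless $\omega$ is the canonical code of a path and one of its simplices.

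*Step 2: choosing a prime.* Let $s'=\mathrm{poly}(s)$ bound the bit size of every $C_\omega$, and let $K=2^{s'}$. Each $C_\omega$ has degree at most $K$, and the absolute values of its coefficients sum to at most $2^{s'K}$. Its denominators are cleared by the $K$-th power of the product of the denominators of its constants. Integration adds a denominator dividing $((K+1)!)^n$. So the numbers (2), and hence $I$, are rationals with $2^{\mathrm{poly}(s)}$ bits.

Call a prime *bad* if it divides the denominator of a constant of some $C_\omega$, or if $I\ne0$ and it divides the numerator of $I$. There are at most $2^{\mathrm{poly}(s)}$ bad primes. By sampling integers with a large enough polynomial number of bits, we obtain with probability at least $3/4$ a prime $p>K+1$ that is not bad.

If we find no prime, we answer "equivalent". We do the same if $p$ divides one of the denominators, which is an $\mathsf{NP}$ query.

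*Step 3: integrating modulo $p$.* For $g\in\mathbb F_p[u]$ of degree at most $K<p-1$ and for $0\le j\le K$, the coefficient of $u^j$ in $g$ is $-\sum_{a\ne0}a^{-j}g(a)$. Applying this in each variable shows that (2) is congruent modulo $p$ to

$$(-1)^n\sum_\omega\ \sum_{\mathbf j\in\{0,\dots,K\}^n}\ \sum_{\mathbf a\in(\mathbb F_p^\times)^n}C_\omega(\mathbf a)\prod_{i=1}^n\frac{a_i^{-j_i}}{j_i+1}.$$

The summation indices have polynomial length. Each summand, viewed as an integer in $\{0,\dots,p-1\}$, is computable in polynomial time. The sum is thus a $\#\mathsf P$ function and can be computed with a $\mathsf{PP}$ oracle.

We answer "not equivalent" exactly when $I\not\equiv0\pmod p$. This never happens for equivalent programs. For non-equivalent programs it happens with probability at least $1/2$. This proves part (1).

*Hardness.* Deciding whether exactly half of all assignments satisfy a Boolean circuit is $\mathsf{C_=P}$-complete. A program that evaluates the circuit on fair coin flips is equivalent to a fair coin exactly in this case. The Boolean gates can be written as polynomial assignments. This proves part (2).

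*Distance.* If the programs are not equivalent, Theorem 2 gives a monomial $g$ of degree $2^{\mathrm{poly}(s)}$ with different expected values. Steps 1 and 2, with $g$ in place of $f$, show that the difference is a non-zero rational with $2^{\mathrm{poly}(s)}$ bits.

All outputs lie in a cube centred at the origin with side $2^{2^{\mathrm{poly}(s)}}$. On this cube $g$ has Lipschitz constant at most $2^{2^{\mathrm{poly}(s)}}$, and its restriction extends to $\mathbb R^m$ with the same constant. Dividing the difference by this constant proves part (3). ∎

## D Proof of Theorem 6

A certificate implies non-equivalence by [9, Theorem 2].

Conversely, suppose that the programs are not equivalent. Theorem 2 gives a polynomial $f$ of degree $2^{\mathrm{poly}(s)}$ whose expected values $e_i=\mathbb E_{\mu^i}[f]$ differ. Replacing $f$ by $-f$ if necessary, assume $e_1<e_2$.

Fix $i$. For a location $\ell$ of $P^i$ and a valuation $\mathbf v$, let $A_\ell(\mathbf v)$ be the expected value, starting from $(\ell,\mathbf v)$, of the product of the remaining scores and $f(\mathbf x)-e_i$.

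Since $P^i$ is test-free, $A_\ell$ is computed backwards from $f-e_i$ by four operations: substitution, multiplication by a score, convex combination, and integration over a sample. It is therefore a polynomial of degree $2^{\mathrm{poly}(s)}$. At the initial state its value is $Z_i(\mathbb E_{\mu^i}[f]-e_i)=0$.

In the restarted program, define $H^i=f(\mathbf x)$ at the terminal location, and at every other location put

$$H^i(\ell,\mathbf v,W)=e_i+\frac WM\,A_\ell(\mathbf v).$$

Then $H^i=e_i$ at the initial state. By the construction of $A_\ell$, every transition inherited from $P^i$ preserves $H^i$ in expectation, as a polynomial identity. At the restart test we have

$$H^i=\frac WM\,f(\mathbf x)+\Big(1-\frac WM\Big)e_i,$$

which is exactly the expected value of $H^i$ after terminating or restarting.

All variables, including $W$, are bounded on reachable states, so (C2) holds. Hence $f$, $U_f=H^1-f$ and $L_f=H^2-f$ form the required certificate, with initial values $e_1<e_2$. ∎
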